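# Optimal rating graphs for reputation systems near the threshold of usefulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reputation model of Manoel and Vicente, entities are reliable with probability $q$, and each link carries a rating that is correct with probability $p$. On large random regular graphs belief propagation is optimal, so any further improvement must come from the graph. We measure performance by the gain over trusting everyone, and compare all graphs of maximum degree $c\ge3$. We find an explicit threshold beyond which the gain vanishes on every such graph. Random regular graphs reach this threshold, but they are not optimal near it. For fixed $c/(2c-1)<p<1$ and $q$ at a small distance $\eta$ below the threshold, their gain is $\exp(-\Theta(\eta^{-\nu}))$, with $\nu$ explicit. The best graph has gain $\exp(-\eta^{-\nu/(\nu+2)+o(1)})$. We also show that, for fixed $p$ and $q$ close to 1, triangles raise the magnetization on the Nishimori line above its Bethe value.

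## 1. Introduction

A reputation system tries to identify the unreliable members of a network from the ratings that they issue about each other. Its designer chooses an inference algorithm, and may also choose who rates whom. A useful design must at least beat the rule that ignores the ratings and trusts everyone.

Manoel and Vicente [1] mapped this problem onto a spin glass in a field. They computed the error of belief propagation (BP) on random regular graphs by the cavity method, and tested other topologies. On a tree, their model is gauge equivalent to broadcasting with a noisy survey. The uniqueness theorem of Yu and Polyanskiy [2] therefore implies that no algorithm improves on the cavity prediction on large random regular graphs. This leaves the choice of the graph.

Several results suggest that a locally tree-like graph should be best. Separating the paths of a broadcast tree can only add information [3]. On general graphs, information is bounded by percolation probabilities [4, 5], and at a given degree these are largest on the tree. For ferromagnets in nonnegative fields, Watanabe [6, Theorem 6.9] proved that passing to a finite cover can only increase the magnetization. None of these results identifies the graph of least error.

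Here we show that the tree is not always optimal, and we determine how far it can be beaten near the line where ratings stop being useful. That line cannot be moved by any graph or algorithm. The exponent with which the gain vanishes can be lowered from $\nu$ to $\nu/(\nu+2)$, and no further. The threshold is an analogue, for general graphs, of the condition under which symbol-by-symbol estimation of a hidden Markov chain is optimal [7, 8]. To our knowledge the two exponents and the advantage of loops are new.

Section 2 defines the model and states the main results, and section 3 gives an example that can be checked by hand. Section 4 bounds the effective field on an arbitrary graph. Section 5 derives the exponents. Section 6 treats the magnetization, and section 7 concludes.

## 2. Estimating reputations

Let $G$ be a finite simple graph on $n$ vertices with maximum degree at most $c$, where $c\ge3$, and put $b=c-1$. Let $p,q\in(1/2,1)$. The reputations $r_i=\pm1$ are independent, with $P(r_i=1)=q$. Each edge carries a rating $J_{ij}=\xi_{ij}r_ir_j$, where the signs $\xi_{ij}$ are independent of each other and of $r$, and $P(\xi_{ij}=1)=p$. The posterior is

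$$
P(s\mid J)\propto\exp\Big(\beta\sum_{ij\in E}J_{ij}s_is_j+h\sum_is_i\Big),\qquad
\beta=\tfrac12\log\frac p{1-p},\quad h=\tfrac12\log\frac q{1-q}.
$$

Write the posterior mean as $\langle s_v\rangle=\tanh(h+U_v)$, so that $U_v=U_v(J)$ is the field contributed by the ratings. The estimate $\operatorname{sgn}\langle s_v\rangle$ minimizes the error probability at $v$. Trusting $v$ regardless of the ratings has error $1-q$. The difference between these errors is the *gain*

$$
g_v=E\big[\tanh(-h-U_v)\big]_+\le P(U_v<-h).\tag{1}
$$

With $g(G)=n^{-1}\sum_vg_v$, the least expected fraction of errors of any algorithm is $1-q-g(G)$. Extra observations cannot decrease $g_v$.

Let $g_{\rm rr}$ be any limit point, as $n\to\infty$, of the expected gain of a uniformly random $c$-regular graph. We use only the standard fact that, for fixed $\ell$, an expected fraction $1-o(1)$ of its balls of radius $\ell$ are copies of the ball $T_\ell$ of the $c$-regular tree.

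**Theorem 1.** *If*

$$
2p-1\le\frac{\tanh(h/c)}{\tanh((2c-1)h/c)},\tag{2}
$$

*then $g(G)=0$ for every graph of maximum degree at most $c$. Otherwise $g_{\rm rr}>0$.*

For example, on the square lattice with $q=0.7$, which is simulated in [1], no algorithm has error below $1-q$ when $p\le0.58$.

Define the BP message function

$$
f(x)=\tanh^{-1}(\tanh\beta\,\tanh x).
$$

It is odd and increasing, and strictly concave on $[0,\infty)$. Condition (2) says that $f((2c-1)h/c)\le h/c$. If $p\le c/(2c-1)$, it holds for every $q$. Otherwise the equation $u_*=f((2c-1)u_*)$ has a unique positive solution, and (2) becomes $h\ge cu_*$, that is,

$$
q\ge q_*:=\frac1{1+e^{-2cu_*}}.
$$

In this case put

$$
\rho_*=f'((2c-1)u_*),\qquad \nu=\frac{\log b}{\log(1/(b\rho_*))}.
$$

Strict concavity gives $\rho_*<1/(2c-1)$, so $b\rho_*<1/2$ and $\nu>0$.

**Theorem 2.** *Fix $c\ge3$ and $c/(2c-1)<p<1$. There is a constant $C=C(c,p)$ such that the following hold whenever $\eta=q_*-q>0$ is small enough.*

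*(a) Random regular graphs satisfy*
$$\exp(-C\eta^{-\nu})\le g_{\rm rr}\le\exp(-\eta^{-\nu}/C).$$

*(b) Every graph of maximum degree at most $c$ satisfies*
$$g(G)\le\exp\big(-\eta^{-\nu/(\nu+2)}/C\big).$$

*(c) There are arbitrarily large connected $c$-regular graphs, depending on $p$ and $q$, with*
$$g(G)\ge\exp\big(-\eta^{-\nu/(\nu+2)}\log^C(1/\eta)\big).$$

In particular, the ratio of the best gain to $g_{\rm rr}$ diverges as $q\uparrow q_*$, at every point of the threshold line. For $c=3$ and $p=3/4$ we have $q_*\approx0.963$, $\nu\approx0.18$ and $\nu/(\nu+2)\approx0.084$.

## 3. A cubic example

Take $c=3$, $p=3/4$ and $q=24/25$, and let $z=(1-q)/q=1/24$.

On the complete graph $K_4$, consider the pattern in which the three ratings at $v$ are negative and the other three are positive. Sum over the reputations of the neighbors. Up to the common factor $q^4(1-p)^3p^3$, the probability of this pattern together with $r_v=-1$ is $27z+3z^2+z^3+z^4$. Together with $r_v=1$, it is $1+z+3z^2+27z^3$. Hence

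$$
g(K_4)\ge q^4(1-p)^3p^3(1-z^2)(26z-1-z^2)>4.56\times10^{-4}.
$$

Now let $v$ be a vertex of a cubic graph that lies in no triangle. Reveal all reputations except those of $v$ and its neighbors, which can only increase the gain. The two outer ratings of a neighbor $i$ give it odds $o_i\in\{1/216,\,1/24,\,3/8\}$ of being unreliable. The odds that $v$ is unreliable are then

$$
z\prod_i\lambda_i^{-J_{vi}},\qquad
\lambda_i=\frac{3+o_i}{1+3o_i}\in\Big\{\frac{649}{219},\frac{73}{27},\frac{27}{17}\Big\}.
$$

We have $1<\lambda_i<3$ and $(649/219)^2(73/27)<24$. So the odds exceed 1 only when all three ratings at $v$ are negative and every $o_i$ equals $1/216$. Therefore

$$
g_{\rm rr}\le q^4(1-p)^3p^6\Big[z\Big(\frac{649}{216}\Big)^3-\Big(\frac{219}{216}\Big)^3\Big]<2.08\times10^{-4}.
$$

A network split into groups of four thus gains more than twice as much as a random cubic graph.

The calculation also shows why. To distrust $v$, the estimator needs accusers who are themselves well endorsed. A tree needs six positive endorsements, whereas $K_4$ needs three, because each serves two accusers. Loops make the evidence slightly weaker but much more likely to occur. Theorem 2 finds the best balance between these effects.

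## 4. Theoretical analysis

Let $u$ be the unique positive solution of $u=f(h+bu)$, and put

$$
x=h+bu,\qquad \rho=f'(x),\qquad \Delta=cu-h.
$$

Here $u$ is the BP message on the infinite tree with all ratings positive, and $\Delta$ is the margin by which $c$ such messages outweigh the prior. Note that $u<\beta$ and $\rho<1$. For $t\ge0$, we have $f(h+bt)>t$ exactly when $t<u$. Taking $t=h/c$ shows that (2) is equivalent to $\Delta\le0$. Concavity gives

$$
f(t)\le u+\rho(t-x)\qquad(t\ge0).\tag{3}
$$

Fix a vertex $v$ and write $U=U_v$. All paths below are self-avoiding. We organize the paths from $v$ by giving them *slots*.

The path of length zero has $c$ slots, and each longer path has $b$. Each edge at the endpoint, other than the edge of arrival, occupies one slot, and the remaining slots are *empty*. The depth $d(\sigma)$ of a slot is the length of its path plus one. An occupied slot is *closing* if its edge returns to a vertex of the path, and *regular* otherwise. A regular slot extends the path, and its *children* are the slots of the extended path.

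Empty and closing slots are called *defects*. Their total weight is

$$
W=\sum_{\sigma\text{ a defect}}\rho^{\,d(\sigma)-1}.
$$

We use Weitz's representation [9], in its form for binary pairwise models [10]. The marginal at $v$ equals the root marginal on this tree of paths, with fields and couplings copied from $G$, when each closing slot ends in a spin pinned to a suitable sign. Thus $U=\sum_{d(\sigma)=1}m_\sigma$, where $m_\sigma=0$ on empty slots, $|m_\sigma|=\beta$ on closing slots, and

$$
m_\sigma=J_\sigma f\Big(h+\sum_{\tau\text{ child of }\sigma}m_\tau\Big)\tag{4}
$$

on regular slots. Here $J_\sigma$ is the rating on the edge of $\sigma$.

Let $U^+$ be the value of $U$ when all ratings are positive. The first lemma is the Bethe upper bound for a ferromagnet, with the cost of the defects retained.

**Lemma 3.** *For all ratings, $|U|\le U^+\le cu-uW$.*

*Proof.* With the field at $v$ removed, the magnetization at $v$ is $\tanh U$. The Griffiths–Ginibre inequality [11] states that replacing all couplings and fields by their absolute values cannot decrease the absolute value of a magnetization. Hence $|U|\le U^+$.

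Now take all ratings positive. With averages taken in $G-v$, put

$$
F(t)=\frac12\log\frac{\langle\exp(\sum_{i\sim v}t_is_i)\rangle}{\langle\exp(-\sum_{i\sim v}t_is_i)\rangle}.
$$

Then $F(0)=0$ and $U^+=F(\beta,\dots,\beta)$. The derivative $\partial_i\partial_kF$ is half the difference between the covariances of $s_i,s_k$ in the fields $h+t$ and $h-t$. For $t\ge0$ it is nonpositive, by the inequality in the Appendix. Raising the coordinates one at a time gives

$$
U_v^+(G)\le\sum_{i\sim v}F(\beta e_i)=\sum_{i\sim v}f\big(h+U_i^+(G-v)\big).
$$

Iterating, $U^+\le\sum_{d(\sigma)=1}\tilde m_\sigma$, where $\tilde m$ vanishes on all defects and obeys (4) with $J\equiv1$. By (3), each regular slot satisfies $\tilde m_\sigma-u\le\rho\sum_\tau(\tilde m_\tau-u)$. Applying this down to the defects proves the claim. ∎

Call the pattern of ratings that is negative at $v$ and positive elsewhere the *accusation* of $v$. Reversing $s_v$ shows that it gives $U=-U^+$. Any fixed pattern on $e$ edges has probability at least $(1-p)^e$. So for every subgraph $H$ containing $v$,

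$$
g_v(G)\ge(1-p)^{|E(H)|}\tanh\big(U_v^+(H)-h\big).\tag{5}
$$

*Proof of Theorem 1.* If $\Delta\le0$, Lemma 3 gives $U\ge-h$ for all ratings, so (1) vanishes. Suppose that $\Delta>0$. On $T_\ell$ we have $U^+=cu_\ell$, where $u_0=0$ and $u_{\ell+1}=f(h+bu_\ell)$. Since $u_\ell\uparrow u$, some $\ell$ has $cu_\ell>h$. Apply (5) with $H=T_\ell$. ∎

The next lemma shows that, when $\Delta$ is small, ratings that overturn the prior must be almost entirely positive near $v$, apart from those at $v$ itself.

**Lemma 4.** *If $U<-h$, then $W<\Delta/u$ and*

$$
\sum_{\substack{\tau\text{ regular},\ d(\tau)\ge2\\ J_\tau=-1}}\rho^{\,d(\tau)}\le K\Delta,\qquad K=\frac{c\beta}{2uf(h/2)}.\tag{6}
$$

*Proof.* The bound on $W$ follows from Lemma 3.

For a regular slot $\sigma$, let $n_\sigma=\sum_\tau(-m_\tau)_+$, summed over its children. Then

$$
\Big|h+\sum_\tau m_\tau\Big|\le h+\sum_\tau|m_\tau|-2\min(h,n_\sigma).
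$$

By (3) and (4),

$$
|m_\sigma|-u\le\rho\sum_\tau(|m_\tau|-u)-2\rho\min(h,n_\sigma).
$$

Defects have $|m_\sigma|-u\le\beta-u$. Iterating gives

$$
|U|\le cu+(\beta-u)W-2\sum_{\sigma\text{ regular}}\rho^{\,d(\sigma)}\min(h,n_\sigma).
$$

Since $|U|>h$ and $W<\Delta/u$, the last sum is at most $\beta\Delta/(2u)$.

Let $\tau$ be a slot counted in (6), and let $\sigma$ be its parent. If $n_\tau\ge h/2$, then $\min(h,n_\tau)\ge h/2\ge f(h/2)$. Otherwise (4) gives $m_\tau<-f(h/2)$, so $\min(h,n_\sigma)\ge f(h/2)$. In both cases

$$
f(h/2)\rho^{\,d(\tau)}\le\rho^{\,d(\tau)}\min(h,n_\tau)+\rho^{\,d(\sigma)}\min(h,n_\sigma).
$$

Sum over $\tau$. Each regular slot appears on the right at most $1+b=c$ times. ∎

From here to the end of section 5, we fix $c$ and $p>c/(2c-1)$ and take $\eta=q_*-q>0$ small. Constants are uniform in $\eta$, and $C$ may change from line to line.

The message $u$ is a smooth function of $h$, with derivative $\rho/(1-b\rho)$. At the threshold, $d\Delta/dh=c\rho_*/(1-b\rho_*)-1$, which is negative because $(2c-1)\rho_*<1$. Consequently

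$$
\Delta\asymp\eta,\qquad\rho=\rho_*+O(\eta),\qquad b\rho<\tfrac12.\tag{7}
$$

In this range Lemma 3 is sharp up to a constant.

**Lemma 5.** *There is a constant $M$ such that $U^+\ge cu-MW$ for every $G$ and $v$.*

*Proof.* Take $J\equiv1$ in (4), and put $y_\sigma=(u-m_\sigma)_+\le2\beta$. Define the increasing function $\varphi(y)=u-f(x-y)$ for $y\ge0$. Every regular slot satisfies $y_\sigma\le\varphi(\sum_\tau y_\tau)$.

We first show that large values of $y$ occur only near defects. Concavity and oddness of $f$ give $\varphi(y)\le uy/x$ when $y\le x$ or $y\ge2x$. Between these values, $\varphi(y)\le2u$. Hence $\varphi(y)\le2uy/x$ for all $y\ge0$. At the threshold $2bu/x=2b/(2b+1)$, so there is a constant $\kappa<1$ with

$$
y_\sigma\le\kappa\max_\tau y_\tau\qquad(\sigma\text{ regular}).\tag{8}
$$

Next, $f''$ is bounded, so $\varphi(y)\le\rho y+By^2$ for a constant $B>0$. Since $\rho^2<\rho/(2b)$, we can choose a constant $y_0>0$ with $(\rho+Bby_0)^2\le3\rho/(4b)$. Choose an integer $t_0\ge0$ with $2\beta\kappa^{t_0}\le y_0$. Put

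$$
\psi(y)=y+\frac{4Bb}{\rho}y^2,\qquad
S_\sigma=\sum_{\text{defects }\tau\text{ at or below }\sigma}\rho^{\,d(\tau)-d(\sigma)},
$$

and take a constant $M\ge\psi(2\beta)\rho^{-t_0-1}$. We prove $\psi(y_\sigma)\le MS_\sigma$ by induction from the leaves.

Suppose first that $\sigma$ is a defect, or has a child with $y_\tau>y_0$. By (8), there is a defect at most $t_0+1$ generations below $\sigma$. Thus $S_\sigma\ge\rho^{t_0+1}$, and the claim holds.

Otherwise, $Y=\sum_\tau y_\tau\le by_0$. Using $Y^2\le b\sum_\tau y_\tau^2$, we get

$$
\psi(y_\sigma)\le\rho Y+BY^2+\frac{4Bb}\rho\cdot\frac{3\rho}{4b}Y^2
=\rho Y+4BY^2\le\rho\sum_\tau\psi(y_\tau)\le MS_\sigma .
$$

Finally, $cu-U^+\le\sum_{d(\sigma)=1}y_\sigma\le M\sum_{d(\sigma)=1}S_\sigma=MW$. ∎

## 5. Graph topologies

By (7), $\rho^\ell\asymp\rho_*^\ell$ whenever $\ell=O(\log(1/\eta))$. Also $1/(b\rho_*^2)=b^{1+2/\nu}$. The two exponents of Theorem 2 therefore come from two length scales:

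$$
(b\rho)^\ell\asymp\Delta\ \Longrightarrow\ b^\ell\asymp\eta^{-\nu},\qquad
(b\rho^2)^\ell\asymp\Delta\ \Longrightarrow\ b^\ell\asymp\eta^{-\nu/(\nu+2)}.\tag{9}
$$

We will also use that, given the reputations, the ratings are independent and each is positive with probability at most $p$.

### 5.1 Random regular graphs

We prove Theorem 2(a). The defects of $T_\ell$ are $cb^\ell$ empty slots of depth $\ell+1$, so $W=c(b\rho)^\ell$. Take the least $\ell$ with $MW\le\Delta/2$. Lemma 5 and (5) give

$$
g_{\rm rr}\ge(1-p)^{Cb^\ell}\tanh(\Delta/2).
$$

By (9), this is the lower bound.

For the upper bound, take the largest $\ell$ with $(b\rho)^\ell\ge2K\Delta/(1-p)$. Suppose that the ball of radius $\ell$ around $v$ is $T_\ell$. Its $N=cb^{\ell-1}\ge b^\ell$ outermost edges give distinct regular slots of depth $\ell$. If $U<-h$, then (6) allows at most $K\Delta\rho^{-\ell}\le(1-p)N/2$ of them to be negative. By (1) and Hoeffding's inequality,

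$$
g_v\le\exp\big(-(1-p)^2N/2\big).
$$

Together with (9), this proves (a). ∎

### 5.2 Arbitrary graphs

We prove Theorem 2(b). The idea is that a small defect weight forces a large neighborhood, whose ratings must then be positive.

Suppose that $g_v>0$. Lemma 4 gives $W<\Delta/u<1$, so $v$ has degree $c$. Fix a breadth-first search tree from $v$, and let $n_j$ be the number of vertices at distance $j$. For $j\ge1$ put $t_j=bn_j-n_{j+1}$. This counts, over the vertices $i$ at distance $j$, the non-tree edges at $i$ together with the $c-\deg i$ missing edges.

A missing edge gives an empty slot of depth $j+1$. A non-tree edge $ik$ gives a closing slot as follows. Follow the tree from $v$ to $i$, cross to $k$, and follow the tree towards $v$ until the first part of the walk is met. This walk has length at most $2j+2$. Its only non-tree step is from $i$ to $k$, so all these defects are distinct. Hence

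$$
t_j\rho^{2j+1}\le W.
$$

Take the largest $\ell$ with $(b\rho^2)^\ell\ge C_1\Delta$, where the constant $C_1$ exceeds both $K$ and $1/(u\rho)$. Since $b\rho^2<1/2$,

$$
\frac{n_\ell}{b^{\ell-1}}=c-\sum_{j=1}^{\ell-1}\frac{t_j}{b^j}
\ge c-\frac W\rho(b\rho^2)^{-\ell}\ge c-1 .
$$

So $n_\ell\ge b^\ell$.

Moreover, $\rho^\ell\ge(b\rho^2)^\ell>K\Delta$. By (6), the event $U<-h$ requires all $n_\ell$ tree edges entering distance $\ell$ to be positive. Thus $g_v\le p^{\,b^\ell}$ for every $v$, and (9) proves (b). ∎

### 5.3 Graphs that attain the exponent

For Theorem 2(c), we need a graph with about $b^\ell$ vertices and defect weight about $(b\rho^2)^\ell$. A tree of that size has the much larger weight $c(b\rho)^\ell$. We close up its boundary greedily, in the spirit of the Erdős–Sachs construction of graphs of large girth [12], while also controlling a weighted count of the longer cycles.

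**Lemma 6.** *There is a constant $A$ with the following property. For every large $\ell$, there is a connected rooted graph $H$ with $O(\ell b^\ell)$ vertices and $W\le\ell^A(b\rho^2)^\ell$. Exactly $cb^{\ell-1}$ of its vertices have degree 1, and the others have degree $c$.*

*Proof.* Put

$$
N=cb^{\ell-1},\qquad k=\big\lceil\ell\log_2(1/(b\rho^2))\big\rceil,\qquad D=\ell-\lceil3\log_b\ell\rceil .
$$

Then $N$ is even and $\ell<k=O(\ell)$.

*Construction.* Levels $0,\dots,\ell$ start as the tree $T_\ell$. For $j=\ell,\dots,k-1$, level $j$ starts with $N$ vertices, each with a parent and $b$ free half-edges. Join free half-edges of this level in pairs, by the rule below, until exactly $N$ remain. Attach a new vertex to each remaining half-edge. These vertices form level $j+1$. The construction stops at level $k$, whose vertices have degree 1.

For a path or cycle $P$ with $|P|$ edges, define

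$$
a(P)=(\ell-\text{least level visited by }P)_+,\qquad L(P)=|P|-a(P).
$$

We choose the edges so as to control

$$
\Phi=\sum_{\text{cycles }\Gamma}\rho^{L(\Gamma)-1}.
$$

*Choice of an edge.* Let $i$ be a vertex of the current level with a free half-edge. We claim that at most

$$
(\ell+1)(L+1)b^L\tag{10}
$$

paths $P$ from $i$ have $L(P)=L$.

Indeed, vertices at levels less than $\ell$ meet only tree edges. So if $a(P)=a>0$, the path first reaches level $\ell-a$ by $a$ consecutive steps to a parent. There are at most $\ell+1$ choices of $a$, and $L+1$ positions for this run of steps. Each of the other $L$ steps has at most $b$ choices. This includes the first step, because $i$ has a free half-edge. The claim follows.

More than $N/b$ vertices of the current level have a free half-edge. Discard those reached from $i$ by a path with $L(P)<D$. By (10), we discard at most $(\ell+1)Db^D\le N/(2b)$ vertices when $\ell$ is large. This excludes $i$ and its neighbors, so the graph stays simple.

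Joining $i$ to a remaining vertex $i'$ increases $\Phi$ by $\sum_{P:i\to i'}\rho^{L(P)}$. Choose $i'$ to minimize this increase. By averaging, the increase is at most

$$
\frac{2b}N(\ell+1)\sum_{L\ge D}(L+1)(b\rho)^L\le\frac{C\ell^2(b\rho)^D}N .
$$

We make $O(\ell N)$ such choices, and attaching new vertices creates no cycles. The final graph therefore has

$$
\Phi\le C\ell^3(b\rho)^D\le\ell^C(b\rho)^\ell.\tag{11}
$$

*Defect weight.* There are at most $cb^{d-1}$ slots of depth $d$. So the defects of depth greater than $k$, which include all empty slots, contribute at most

$$
2c(b\rho)^k\le2c\,2^{-k}\le2c(b\rho^2)^\ell.
$$

Every other defect is determined by a cycle $\Gamma$ of length at most $k$, a vertex $i\in\Gamma$, a direction around $\Gamma$, and a path from the root to $i$.

A path from the root descends the tree until it ends or reaches level $\ell$. So at most one path from the root to $i$ is shorter than $\ell$, and its length is then the level of $i$. A path of length $\ell+j$ is determined by its last $j$ steps, so at most $2b^j$ such paths end at $i$. For $i\in\Gamma$, this gives

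$$
\sum_{P:\,\mathrm{root}\to i}\rho^{|P|}\le5\rho^{\min(\ell,\ \mathrm{level}(i))}\le5\rho^{\,\ell-a(\Gamma)}.
$$

Summing over cycles, vertices and directions,

$$
W\le10k\rho^\ell\Phi+2c(b\rho^2)^\ell.
$$

The lemma now follows from (11). ∎

*Proof of Theorem 2(c).* Take the least $\ell$ allowed in Lemma 6 with $M\ell^A(b\rho^2)^\ell\le\Delta/2$. Then $\ell=O(\log(1/\eta))$ and $(b\rho^2)^\ell\ge\Delta/(C\ell^A)$. As in (9), the number $n_H$ of vertices of $H$ satisfies

$$
n_H\le\eta^{-\nu/(\nu+2)}\log^C(1/\eta).
$$

By Lemma 5, the root of $H$ has $U^+\ge h+\Delta/2$.

Take any number of disjoint copies of $H$. Their vertices of degree 1 form an independent set of even size greater than $b$. Place a connected $b$-regular graph on this set, for instance a circulant. The resulting graph $G$ is connected and $c$-regular. Applying (5) at the root of each copy gives

$$
g(G)\ge\frac1{n_H}(1-p)^{cn_H/2}\tanh(\Delta/2),
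$$

which proves (c). ∎

## 6. Magnetization

The advantage of loops is not confined to hard decisions. Consider the gauge-transformed magnetization of [1],

$$
\mu_v=E[r_v\langle s_v\rangle]=E\langle s_v\rangle^2 .
$$

The least mean square error at $v$ is $1-\mu_v$. Let $t_v$ be the number of triangles containing $v$.

**Proposition 7.** *Fix $c\ge3$ and $p\in(1/2,1)$. There are a constant $\Lambda>0$ and a function $\mu^0(q)$ such that, as $q\to1$,*

$$
\mu_v=\mu^0(q)+\Lambda t_v(1-q)^4+O((1-q)^5),
$$

*uniformly over $c$-regular graphs and their vertices.*

*Proof.* Put $\delta=1-q$, $a=e^{-2\beta}$ and $\pi=P(r_v=-1\mid J)$. Then $\mu_v=1-4\delta+4E\pi^2$.

Let $Y$ be the ratings on $G-v$, which are independent of $r_v$. Let $\pi_S$ be the probability, given $Y$, that $S$ is the set of unreliable neighbors of $v$. The mean $E\pi_S=\delta^{|S|}q^{c-|S|}$ does not depend on the graph. Given $Y$ and all other reputations, any vertex is unreliable with probability $O(\delta)$. Hence, uniformly in $Y$,

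$$
\pi_S=O(\delta^{|S|}),\qquad\pi_{\{i\}}=\delta R_i+O(\delta^2),\qquad R_i=\prod_{k\sim i,\ k\ne v}a^{J_{ik}}.
$$

Let $j\in\{\pm1\}^c$ denote the ratings at $v$, and let $P_0$ be the law of independent signs that are positive with probability $p$. Put

$$
X_j=\sum_S\pi_S\prod_{i\in S}a^{-j_i},\qquad Z_j=\sum_S\pi_S\prod_{i\in S}a^{j_i}.
$$

Bayes' rule gives

$$
E\pi^2=\delta^2\sum_jE\,\frac{P_0(-j)^2X_j^2}{qP_0(j)Z_j+\delta P_0(-j)X_j}.
$$

Both $X_j$ and $Z_j$ equal $1+O(\delta)$, and their means do not depend on the graph. Expand each fraction about these means. The constant term is independent of the graph, and the linear term has mean zero. Since $ER_i=1+O(\delta)$, the rest is

$$
4\sinh^2(2\beta)\,\delta^2\,w(j)\Big(\sum_ij_i(R_i-1)\Big)^2+O(\delta^3),\qquad w(j)=\frac{P_0(-j)^2}{P_0(j)}.
$$

Up to $O(\delta)$ in total variation, the ratings that enter the $R_i$ are independent and positive with probability $p$. Under that law, $a^J$ has mean 1 and variance $\chi>0$. So, up to $O(\delta)$, the mean of $(R_i-1)(R_k-1)$ is $(1+\chi)^b-1$ if $i=k$. It is $\chi$ if $i\sim k$, and 0 otherwise. For $i\ne k$,

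$$
\sum_jw(j)j_ij_k=(1+\chi)^{c-2}\omega^2,\qquad\omega=\frac{p^2}{1-p}-\frac{(1-p)^2}p>0 .
$$

There are $2t_v$ ordered pairs of adjacent neighbors. The claim follows with $\Lambda=32\sinh^2(2\beta)\,\chi(1+\chi)^{c-2}\omega^2$. ∎

The number $t_v$ is maximal exactly when the component of $v$ is $K_{c+1}$. So for $q$ close enough to 1, disjoint unions of $K_{c+1}$ are the only $c$-regular graphs that maximize the mean magnetization. They strictly beat random regular graphs, and also their own triangle-free covers. The covering inequality for ferromagnets [6] therefore does not extend to the Nishimori line.

## 7. Conclusions

At a given maximum degree, no choice of graph or algorithm enlarges the region in which ratings beat the rule of trusting everyone. Near the boundary of that region, however, the cavity prediction of [1] is not the best achievable error. Suitable loops lower the exponent of the gain from $\nu$ to $\nu/(\nu+2)$, and this value is optimal.

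The comparison is one of relative gains, since both gains are small near the threshold. A power of $\log(1/\eta)$ in the exponent separates parts (b) and (c) of Theorem 2. We have not determined the graph of least error far from the threshold, or under a constraint on the average degree alone.

## Appendix. A covariance inequality

Consider an Ising model with coupling $\beta\ge0$ on each edge, and two fields with $B_i\ge|B'_i|$ at every site. Then

$$
\operatorname{Cov}_B(s_i,s_k)\le\operatorname{Cov}_{B'}(s_i,s_k).
$$

This follows from the four-replica argument of Ellis and Monroe [13], which we recall for completeness.

Take independent samples $s,t$ in the field $B$, and $s',t'$ in the field $B'$. At each site put

$$
X^1=\tfrac12(s+t+s'+t'),\qquad X^2=\tfrac12(s+t-s'-t'),
$$
$$
X^3=\tfrac12(s-t+s'-t'),\qquad X^4=\tfrac12(-s+t+s'-t').
$$

This transformation is orthogonal, so the joint Gibbs weight is

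$$
\exp\Big(\beta\sum_{ik\in E}\sum_{l=1}^4X_i^lX_k^l+\sum_i\big[(B_i+B_i')X_i^1+(B_i-B_i')X_i^2\big]\Big).
$$

All coefficients in the exponent are nonnegative.

At one site, the sixteen values of $X$ are the eight vectors $\pm2e_l$ and the eight sign vectors whose product is $+1$. Every monomial has a nonnegative sum over each of these two sets. Expanding the exponential therefore shows that every monomial in the $X_i^l$ has nonnegative Gibbs mean.

Since $s-t=X^3-X^4$ and $s'-t'=X^3+X^4$, we conclude that

$$
\operatorname{Cov}_{B'}(s_i,s_k)-\operatorname{Cov}_B(s_i,s_k)=\langle X_i^3X_k^4+X_i^4X_k^3\rangle\ge0 .
$$
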